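# Robust Performative Stability for Arbitrary Distribution Maps: Existence and Tight Deployment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust retraining has been proposed as a way to protect unlabelled minority groups in populations that react to a model. Its known guarantees require the reaction to be weak. We show that, for convex losses, approximately robustly stable randomized models exist under every distribution map, and we determine how many deployments it takes to find one. At accuracy $\epsilon$, the $\chi^2$ ball needs $\tilde\Theta(\epsilon^{-2})$ deployments, as ordinary risk minimization does. The hardest superlinear $f$-divergence needs $\Theta(\epsilon^{-3})$. An objective that combines $K\ge2$ minority sizes needs $\Theta(\epsilon^{-K-1})$. The Gini objective needs $\exp(\Theta(\epsilon^{-1/2}))$, which is the worst possible for bounded weights.

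## 1 Introduction

Machine learning models are retrained on populations that they have helped to shape, and the people they serve worst often carry no demographic label. Peet-Pare, Hegde and Fyshe (2022) proposed to address both problems by combining *performative prediction* with *distributionally robust optimization* (DRO). Their goal is a model that robust retraining has no reason to replace. Such a model controls the loss of every sufficiently large group, intersectional groups included, on the population that it induces.

The theory of this goal has three gaps.

1. Guarantees for robust objectives assume strong convexity and weak, Lipschitz feedback. Without these assumptions a single stable model need not exist.
2. Guarantees for arbitrary feedback cover only the average loss. Farina and Perdomo (2026a) show that randomizing over the iterates of a no-regret algorithm gives stability. Their argument adds losses across rounds, and a robust risk is not additive.
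3. It is not known how the choice of uncertainty set affects the cost of reaching stability.

We address all three, allowing randomized models and making no assumption on the feedback. Table 1 summarizes the results. None of the bounds depends on the dimension of the model. Related work is discussed in Appendix A.1.

| Objective | Deployments needed for $\epsilon$-stability |
|---|---|
| $\chi^2$, Cressie–Read or Kullback–Leibler ball | $\Omega(\epsilon^{-2})$ and $O(\epsilon^{-2}\log(1/\epsilon))$ |
| Conditional value at risk (CVaR) | $\Theta(\epsilon^{-2}\log(1/\epsilon))$ |
| Any superlinear $f$-divergence ball | $O(\epsilon^{-3})$, tight for some $f$ |
| Average of $K\ge 2$ CVaRs at distinct levels in $(0,1)$ | $\Theta(\epsilon^{-K-1})$ |
| Any law-invariant set of bounded weights | $\exp(O(\epsilon^{-1/2}))$, tight for Gini |

*Table 1. Deployment complexity under arbitrary distribution maps.*

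## 2 Background

### 2.1 Distributionally Robust Optimization

We consider uncertainty sets that constrain only the distribution of the weights placed on individuals, and so use no demographic information.

**Definition 2.1.** (law-invariant uncertainty set) An uncertainty set $\mathcal U$ is a nonempty family of laws on $[0,\infty)$ with mean one. We write $q\in\mathcal U$ if the law of the random variable $q$ belongs to the family. The robust risk of a random loss $X\in[0,1]$ is
$$R(X)=\sup_{q\in\mathcal U}\mathbb E[qX],$$
where the supremum includes all couplings of $q$ with $X$. The tail of $\mathcal U$ is $\omega(\tau)=\sup_{q\in\mathcal U}\mathbb E(q-\tau)_+$.

Let $Q_X$ be the nonincreasing quantile function of $X$. By the rearrangement inequality, $R(X)=\sup_\sigma\int_0^1\sigma Q_X$, where $\sigma$ ranges over the nonincreasing quantile functions of the laws in $\mathcal U$. In particular, $R(X)\ge\mathbb EX$. Two families are central.

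*Divergence balls.* Here $\mathcal U=\{q\ge0:\mathbb Eq=1,\ \mathbb Ef(q)\le\rho\}$ with $\rho>0$. The function $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $f(1)=0$. We assume it is superlinear, meaning $f(t)/t\to\infty$. By Jensen's inequality, $R$ is the usual $f$-divergence robust risk. Examples are the Kullback–Leibler divergence, $f(t)=t\log t-t+1$, and the Cressie–Read family
$$f_k(t)=\frac{t^k-kt+k-1}{k(k-1)},\qquad k>1.$$
The case $k=2$ gives $\chi^2$ balls.

*Spectral risks.* Here there is a single $\sigma$. With $h(p)=\int_0^p\sigma$,
$$R(X)=\int_0^1\sigma Q_X=\int_0^1h(\Pr(X>t))\,dt.$$
The choice $\sigma=\alpha^{-1}1_{(0,\alpha)}$ is CVaR at level $\alpha$, the mean loss of the worst-off group of size $\alpha$. The choice $\sigma(u)=2(1-u)$ is the Gini risk $\mathbb EX+\frac12\mathbb E|X-X'|$, where $X'$ is an independent copy of $X$.

Both families satisfy $\omega(\tau)\to0$ as $\tau\to\infty$.

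### 2.2 Performative Prediction

The model space $\Theta\subset\mathbb R^d$ is compact and convex, with diameter at most one. The loss $\ell(z;\theta)\in[0,1]$ is convex in $\theta$ and has a measurable subgradient $\nabla\ell$ of Euclidean norm at most one. Deploying $\theta$ induces a distribution $\mathcal D(\theta)$ on data (Perdomo et al., 2020). The map $\mathcal D$ is unknown and arbitrary. In particular, it may be discontinuous.

Peet-Pare et al. call $\theta$ robustly performatively stable if it minimizes $\theta'\mapsto R(\ell(Z;\theta'))$ for $Z\sim\mathcal D(\theta)$.

## 3 The Complexity of Robust Performative Stability

We apply the same requirement to a randomized model.

**Definition 3.1.** (robustly stable mixture) Let $\mu$ be a finitely supported distribution on $\Theta$. Draw $\theta\sim\mu$ and then $Z\sim\mathcal D(\theta)$. Define
$$\operatorname{gap}(\mu)=R(\ell(Z;\theta))-\min_{\theta'\in\Theta}R(\ell(Z;\theta')).$$
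We call $\mu$ $\epsilon$-stable if $\operatorname{gap}(\mu)\le\epsilon$.

For a point mass and $\epsilon=0$, this is the definition of Peet-Pare et al. For $R=\mathbb E$, it is the definition of Farina and Perdomo (2026a).

**Definition 3.2.** (deployment complexity) An algorithm knows $\Theta$, $\ell$ and $\mathcal U$, and a deployment of $\theta$ reveals $\mathcal D(\theta)$. Let $T(\epsilon)$ be the least number of deployments with which a randomized algorithm returns an $\epsilon$-stable mixture with probability at least $2/3$, on every instance in every dimension.

We now state our results. Asymptotics refer to $\epsilon\to0$ with $\mathcal U$ fixed. All upper bounds are attained by deterministic algorithms. The proofs are in Appendices A.3 and A.4.

**Theorem 3.3.** *There is a universal constant $C$ such that, for every uncertainty set, every $\epsilon\in(0,1)$ and every $\tau\ge1$ with $\omega(\tau)\le\epsilon/4$,*
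$$T(\epsilon)\le\exp\big(C\sqrt{\tau/\epsilon}\big).$$
*In particular, if $\omega(\tau)\to0$, then $\epsilon$-stable mixtures exist for every distribution map and every $\epsilon>0$.*

**Theorem 3.4.** *The following statements hold.*

1. *For Cressie–Read and Kullback–Leibler balls, $T(\epsilon)=O(\epsilon^{-2}\log(1/\epsilon))$.*
2. *For every superlinear divergence ball, $T(\epsilon)=O(\epsilon^{-3})$, with a constant independent of $f$ and $\rho$.*
3. *For every uncertainty set, $T(\epsilon)=\Omega(\epsilon^{-2})$. For some superlinear divergence ball, $T(\epsilon)=\Omega(\epsilon^{-3})$.*

Call $\alpha\in(0,1)$ a *point of decrease* of $\sigma$ if $\sigma(\alpha-\xi)>\sigma(\alpha+\xi)$ for all small $\xi>0$. A spectral risk has exactly $K$ such points when it is a weighted average of $K$ CVaRs at distinct levels in $(0,1)$ and, possibly, the mean.

**Theorem 3.5.** *Let $R$ be a spectral risk with $K$ points of decrease.*

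1. *If $K=1$, then $T(\epsilon)=\Theta(\epsilon^{-2}\log(1/\epsilon))$. If $2\le K<\infty$, then $T(\epsilon)=\Theta(\epsilon^{-K-1})$.*
2. *If $K=\infty$, then $T(\epsilon)$ grows faster than every power of $1/\epsilon$.*
3. *For the Gini risk, $T(\epsilon)=\exp(\Theta(\epsilon^{-1/2}))$. The lower bound holds with affine losses, a Lipschitz distribution map and $d=O(\epsilon^{-1/2})$, on instances where ordinary retraining is stable after one step.*

For the average loss, randomization replaces a fixed-point problem by a regret problem. These theorems show that a robust objective leaves a second fixed-point problem, because the weights used in training must be the worst-case weights for the mixture finally returned. The dimension of that problem governs the cost. It is one for $\chi^2$, at most two for a divergence ball, $K$ for $K$ CVaRs, and infinite for Gini.

Exact access to $\mathcal D(\theta)$ strengthens the lower bounds. The upper bounds do not need it.

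**Proposition 3.6.** *Suppose $\omega(\tau)\le\epsilon$. Let one of the algorithms above make $T$ deployments and observe only $m=\tilde O\big((d+\log(T/\beta))\tau^2/\epsilon^2\big)$ independent samples from each. Run on the empirical distributions, it returns a $5\epsilon$-stable mixture with probability at least $1-\beta$.*

## 4 Examples

**The $\chi^2$ ball.** Peet-Pare et al. use $\chi^2$ balls in their experiments. Take $f(t)=(t-1)^2$. If a group $S$ makes up at least a fraction $1/(1+\rho)$ of the induced population, then $1_S/\Pr(S)\in\mathcal U$. After $O(\epsilon^{-2}\log(1/\epsilon))$ deployments, all such groups therefore satisfy
$$\mathbb E[\ell(Z;\theta)\mid S]\le\min_{\theta'}R(\ell(Z;\theta'))+\epsilon .$$
The groups may overlap and be unobserved. Their shares may change arbitrarily with the deployed model.

**Why the risk is pooled.** Averaging the robust risks of the individual models would not give this guarantee. Suppose $\mu$ puts mass $\alpha$ on a model under which everyone has loss one, and the remaining mass on a model with loss zero. The average robust risk is $\alpha$, although a group of size $\alpha$ has loss one.

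**Several group sizes.** A practitioner who is unsure of the minority's size might average the CVaRs at levels 1%, 10% and 50%. Each level alone costs $\tilde\Theta(\epsilon^{-2})$ deployments. Their average costs $\Theta(\epsilon^{-4})$.

## 5 Conclusion

With randomized models, robust performative stability is attainable under arbitrary feedback. For the divergences most used in practice, it costs only a logarithmic factor more deployments than ordinary stability. For other natural measures of inequality it costs exponentially more.

Our results concern stability, which does not imply performative optimality, and they count deployments rather than running time. We leave open whether the logarithm is necessary for $\chi^2$, and which exponents between 2 and 3 occur for individual divergences.

## A Appendix

### A.1 Related Work

The two closest papers are Peet-Pare et al. (2022), which introduced robust performative stability, and Farina and Perdomo (2026a), which obtained stable mixtures for the average loss under arbitrary maps. Farina and Perdomo (2026b) reduce the number of deployments for the average loss using expected variational inequalities (Zhang et al., 2025). Our Lemma A.4 is a reweighted form of this no-regret approach. The new steps are the selection and mixing of weightings, and the matching lower bounds.

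Jia et al. (2024) and Wang et al. (2026) prove convergence of robust retraining for Wasserstein uncertainty under regularity conditions on the feedback. Wasserstein balls are not law-invariant and are outside our scope. Xue and Sun (2024) study robust performative optimality. Anagnostides et al. (2026) show that finding a single stable model is PPAD-hard. Randomization removes that obstacle for the average loss, whereas our lower bounds apply to randomized models. Even-Dar et al. (2006) found obstacles to no-regret learning with risk-adjusted objectives. In our setting the learner may also discard or reweight rounds afterwards.

Law-invariant and spectral risks are studied by Kusuoka (2001) and Acerbi (2002). The scalar Cressie–Read dual appears in Duchi and Namkoong (2021). Hashimoto et al. (2018) search over it in the static problem, where it is convex. Under feedback there is no such convexity, and we mix the two final runs of the search instead. Lemma A.5 follows the divide-and-conquer method of Hirsch et al. (1989) and Chen and Deng (2008). Lemma A.6 adapts the idea of revealing one direction per query from Nemirovski and Yudin (1983).

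### A.2 Results from the Literature

We use the Kakutani–Fan–Glicksberg theorem, the Brouwer degree, the Dvoretzky–Kiefer–Wolfowitz inequality, and the following three results.

**Theorem A.1.** (Bronshtein, 1976) *The convex 1-Lipschitz functions from $[0,1]$ to $[0,1]$ have a $\delta$-net of size $\exp(O(\delta^{-1/2}))$ in the supremum norm.*

A *discrete Brouwer function* is a map $\phi:[n]^K\to\{0,\pm e_1,\dots,\pm e_K\}$ with two properties. First, $c+\phi(c)\in[n]^K$ for all $c$. Second, points with $\|c-c'\|_\infty\le1$ never have opposite nonzero values.

**Theorem A.2.** (Chen and Teng, 2007) *For fixed $K\ge2$, a randomized algorithm that finds a zero of a discrete Brouwer function with probability at least $1/2$ needs $\Omega(n^{K-1})$ queries.*

For $K=1$ the bound is $\Omega(\log n)$, because a query has three possible answers and a unique zero can be in any of $n$ places.

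**Theorem A.3.** (Rubinstein, 2016, building on Hirsch et al., 1989, and Babichenko, 2016) *There are constants $\Lambda,c_0>0$ with the following property. Given value queries to a map $B:[0,1]^K\to[0,1]^K$ that is $\Lambda$-Lipschitz in the Euclidean norm, a randomized algorithm needs $2^{\Omega(K)}$ queries to find $y$ with $\|B(y)-y\|_2^2\le c_0K$ with probability at least $2/3$.*

### A.3 Proofs of the Upper Bounds

Throughout, $X=\ell(Z;\theta)$ is the loss of the mixture under discussion, and $Y=\ell(Z;\theta')$ is the loss of an arbitrary fixed model on the same population. It suffices to obtain a gap of $O(\epsilon)$ and rescale. We first give two lemmas.

**Lemma A.4.** (reweighted gradient descent) *Let $r:[0,1]\to[0,\infty)$ be bounded and measurable. With at most $N$ deployments one can find a mixture $\mu_r$ such that, for every $\theta'$,*
$$\mathbb E[r(X)(X-Y)]\le\mathbb E[r(X)]/\sqrt N.$$

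*Proof.* Start anywhere. At step $t$, deploy $\theta_t$ and compute $m_t=\mathbb E_{\mathcal D(\theta_t)}r(\ell(Z;\theta_t))$. If $m_t=0$, return the point mass at $\theta_t$, for which both sides vanish. Otherwise set
$$G_t=\frac{\mathbb E_{\mathcal D(\theta_t)}[r(\ell(Z;\theta_t))\nabla\ell(Z;\theta_t)]}{m_t},\qquad \theta_{t+1}=\Pi_\Theta\big(\theta_t-G_t/\sqrt N\big).$$
Since $\|G_t\|\le1$, the usual telescoping argument (Zinkevich, 2003) gives $\sum_{t\le N}\langle G_t,\theta_t-\theta'\rangle\le\sqrt N$.

Give $\theta_t$ probability $1/(Mm_t)$, where $M=\sum_t1/m_t$. By convexity, $\mathbb E[r(X)(X-Y)]\le\sqrt N/M$. Finally, $\mathbb E r(X)=N/M$. ∎

Each algorithm below runs this lemma for several rules $r_i$ and mixes the results with weights $\pi$. Draw $I\sim\pi$, $\theta\sim\mu_{r_I}$ and $Z\sim\mathcal D(\theta)$. Let $q$ be $r_I(X)$ or a positive constant multiple of it. Averaging the lemma gives
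$$\mathbb E[q(X-Y)]\le\mathbb E[q]/\sqrt N.\tag{1}$$
Call $q$ *admissible* if $\mathbb E[qW]\le R(W)$ for every random variable $W\in[0,1]$. Taking $W=1$ shows that then $\mathbb Eq\le1$. For admissible $q$, (1) yields
$$\operatorname{gap}(\mu)\le R(X)-\mathbb E[qX]+1/\sqrt N.\tag{2}$$
When bounding $R(X)$, we place a competing weight $q'$ on the same probability space by drawing it from its conditional law given $X$.

**Lemma A.5.** (search) *Let $A\subset\mathbb R^K$ be a box divided into a grid with at most $n$ intervals per side. Let $V$ be any map from grid points to $\mathbb R^K$, and let $\bar V$ be its multilinear interpolation. One can find $\bar a\in A$ with*
$$\langle\bar V(\bar a),a-\bar a\rangle\le0\quad\text{for all }a\in A,\tag{3}$$
*having evaluated $V$ at every grid point with positive interpolation weight at $\bar a$. This takes $O_K(n^{K-1})$ evaluations if $K\ge2$, and $O(\log n)$ if $K=1$.*

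*Proof.* The solutions of (3) are the zeros of $\Phi(a)=a-\Pi_A(a+\bar V(a))$. On a face of a grid-aligned box, $\Phi$ is determined by $V$ at the grid points of that face.

Evaluate $V$ on $\partial A$, and stop if $\Phi$ has a zero there. Otherwise $\Phi$ has degree one on $A$, by the linear homotopy to $a-a^\circ$ for an interior point $a^\circ$.

Maintain a box on which $\Phi$ has nonzero degree. Cut its longest side as evenly as possible along a grid hyperplane, and evaluate $V$ on the cut. Either $\Phi$ has a zero on the cut, or one half has nonzero degree by additivity. We can identify that half because the degree depends only on boundary values. If we never stop early, we reach a single cell that contains a zero.

For $K\ge2$, the sizes of the cuts decrease geometrically every $K$ steps. For $K=1$, there are $O(\log n)$ cuts of one point each. ∎

**Proof of Theorem 3.3.** Replace each $q\in\mathcal U$ by $\min(q,\tau)+\mathbb E(q-\tau)_+$. This changes every risk by at most $\epsilon/4$ and bounds the weights by $2\tau$. It therefore suffices to obtain a gap of $O(\epsilon)$ when all weights are at most $\tau$.

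Let $\Sigma$ be the closed convex hull in $L^1$ of the quantile functions of the laws in $\mathcal U$. Its elements are monotone and uniformly bounded, so it is compact. Moreover, $R(W)=\max_{\sigma\in\Sigma}\int\sigma Q_W$.

Let $\mathcal G$ be the set of convex functions on $[0,\tau]$ with $g(0)=0$ and slopes in $[0,1]$. It is convex, and compact in the supremum norm. Put $g^*(x)=\max_{0\le s\le\tau}(sx-g(s))$. For every $\sigma\in\Sigma$ and $W\in[0,1]$,
$$\int\sigma Q_W=\min_{g\in\mathcal G}\Big\{\mathbb Eg^*(W)+\int g(\sigma)\Big\}.\tag{4}$$
The inequality "$\le$" is Fenchel–Young. For equality, take $g$ with slope $Q_W(\mathrm{Leb}\{\sigma>s\})$ at $s$, setting $Q_W(0)=1$ and $Q_W(1)=0$. Then $Q_W(u)$ is a subgradient of $g$ at $\sigma(u)$ for all $u\in(0,1)$.

By Theorem A.1 and rescaling, $\mathcal G$ has an $\epsilon/2$-net $\{g_i\}\subset\mathcal G$ of size $\exp(O(\sqrt{\tau/\epsilon}))$. Let $r_i(x)$ be the smallest maximizer in the definition of $g_i^*(x)$. Run Lemma A.4 for every $r_i$, with $N=\lceil\tau^2/\epsilon^2\rceil$. These are all the deployments.

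For $g\in\mathcal G$, mix the runs with weights $\pi_i(g)\propto(\epsilon-\|g-g_i\|_\infty)_+$, and put $q=r_I(X)$. Both $Q_X\in L^1$ and the law of $q$ depend continuously on $g$. Consider the correspondence
$$(\sigma,g)\mapsto\operatorname*{arg\,max}_{\tilde\sigma\in\Sigma}\int\tilde\sigma Q_X\ \times\ \operatorname*{arg\,min}_{\tilde g\in\mathcal G}\Big\{\int\tilde g(\sigma)-\mathbb E\tilde g(q)\Big\}.$$
Each objective is jointly continuous and is linear in the variable being optimized. The correspondence thus has a closed graph and nonempty convex values. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $(\sigma,g)$.

Return the mixture with weights $\pi(g)$. Since $\|g_I-g\|_\infty\le\epsilon$, we have $g^*(X)\le qX-g(q)+2\epsilon$. Let $\tilde g$ attain (4) for $W=Y$. Then
$$\begin{aligned}
R(X)=\int\sigma Q_X&\le\mathbb E[qX]+\int g(\sigma)-\mathbb Eg(q)+2\epsilon\\
&\le\mathbb E[qX]+\int\tilde g(\sigma)-\mathbb E\tilde g(q)+2\epsilon\\
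&\le\mathbb E[q(X-Y)]+\mathbb E\tilde g^*(Y)+\int\tilde g(\sigma)+2\epsilon\\
&\le R(Y)+3\epsilon.
\end{aligned}$$
The last step uses (1), $q\le\tau$ and (4). ∎

In the remaining upper bounds we take $N=\lceil\epsilon^{-2}\rceil$.

**Proof of Theorem 3.4(1).** *Cressie–Read.* The ball consists of the mean-one weights with $\|q\|_k\le c$, where $c=(1+k(k-1)\rho)^{1/k}>1$. Put $k_*=k/(k-1)$ and $r_\eta(x)=(x-\eta)_+^{k_*-1}$. Call $\eta$ *low* if, under $\mu_{r_\eta}$,
$$0<\|r_\eta(X)\|_k\le c\,\mathbb Er_\eta(X),$$
and *high* otherwise. The value $\eta=1$ is high. The value $\eta=-b$ is low once $b>0$ satisfies $(1+1/b)^{k_*-1}\le c$.

Bisect, keeping a low left endpoint and a high right endpoint. No monotonicity is needed. After $O(\log(1/\epsilon))$ runs we have a low $\eta_0$ and a high $\eta_1\in(\eta_0,\eta_0+\epsilon]$.

Mix these two runs with weight $s$ on the low one, and let $W=r_{\eta_I}(X)$. The quantity $\|W\|_k-c\,\mathbb EW$ is continuous in $s$ and nonpositive at $s=1$. It is positive for small $s>0$. This follows from continuity if the high run has nonzero weights, and from $s^{1/k}/s\to\infty$ otherwise. Choose $s>0$ at which it vanishes. Then $q=W/\mathbb EW$ belongs to $\mathcal U$.

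Let $U=(X-\eta_I)_+$. The equality case of Hölder's inequality gives $c\|U\|_{k_*}=\mathbb E[qU]=\mathbb E[q(X-\eta_I)]$. Hence, for every $q'\in\mathcal U$,
$$\mathbb E[q'X]\le\eta_1+c\|U\|_{k_*}\le\mathbb E[qX]+\epsilon.$$
Now apply (2).

*Kullback–Leibler.* Use $r_b(x)=e^{bx}$. For any mixture of runs, put $W=r_{b_I}(X)$, $q=W/\mathbb EW$ and $H=\mathbb E[q\log q]$. Gibbs' variational inequality gives, for $q'\in\mathcal U$,
$$\mathbb E[q'b_IX]\le\rho+\log\mathbb EW=\mathbb E[qb_IX]+\rho-H.\tag{5}$$
Call $b$ low if its own run has $H\le\rho$, and high otherwise. The value $0$ is low. If $\rho/\epsilon$ is low, then (5) and (2) show that its run is $2\epsilon$-stable.

Otherwise, bisect to find a low $b_0$ and a high $b_1\in(b_0,b_0+\rho\epsilon]$. We have $b_1>\rho$, because $q\le e^{b_1}$ in that run. By continuity, some mixture of the two runs has $H=\rho$, so that $q\in\mathcal U$. Then (5) gives $b_0\mathbb E[q'X]\le b_1\mathbb E[qX]$. Therefore
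$$R(X)\le\mathbb E[qX]+(b_1-b_0)/b_1\le\mathbb E[qX]+\epsilon,$$
and (2) applies. ∎

**Proof of Theorem 3.4(2) and the upper bounds in Theorem 3.5(1).** In both cases the risk has the form
$$R(W)=\sup\{\mathbb E[qW]:(q,u)\in\mathcal C\text{ a.s.},\ \mathbb Eu_j\le1\text{ for }j=1,\dots,K\}\tag{6}$$
for a set $\mathcal C\subset\mathbb R_+\times\mathbb R_+^K$.

- For a divergence ball, take $K=2$ and $u=(q,f(q)/\rho)$. Relaxing $\mathbb Eq=1$ to $\mathbb Eq\le1$ changes nothing. Indeed, $q+s(1-q)_+$ has mean one for some $s\in[0,1]$, dominates $q$, and has no larger value of $f$.
- For $\sigma=J_0+\sum_{j=1}^KJ_j1_{(0,\alpha_j)}$, take $q=J_0+\sum_jJ_j\iota_j$ and $u_j=\iota_j/\alpha_j$, with $\iota\in[0,1]^K$. Note that $\alpha_jJ_j\le1$.

Let $\delta=1/\lceil1/\epsilon\rceil$. Take $A=[\delta,2]\times[\delta,5]$ in the first case and $A=[\delta,2]^K$ in the second, with grid spacing $\delta$.

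For a grid point $a$, let $(r_a(x),u_a(x))$ maximize $qx-\langle a,u\rangle$ over $\mathcal C$, breaking ties towards the smallest $q$. These functions are well defined, measurable and bounded. In the first case this follows from $a_2>0$, lower semicontinuity and superlinearity.

Define $V(a)=\mathbb E u_a(X)-\mathbf 1$, where the expectation is under $\mu_{r_a}$. One evaluation of $V$ costs at most $N$ deployments. Find $\bar a$ by Lemma A.5, and mix the runs with the interpolation weights at $\bar a$. Write $a_I$ for the random grid point and $(q,u)=(r_{a_I}(X),u_{a_I}(X))$. Then
$$\|a_I-\bar a\|_\infty\le\delta,\qquad \bar V(\bar a)=\mathbb Eu-\mathbf 1.$$

*The weight $q$ is admissible.* Suppose $\mathbb Eu_j>1$. By (3), $\bar a_j$ is at the upper end of its range, and hence so is $(a_I)_j$. Each case gives a contradiction.

- In the spectral case, $\iota_j$ has coefficient $J_jx-2/\alpha_j<0$, so $u_j=0$.
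- In the divergence case with $j=1$, the multiplier $2$ forces $q\le1$.
- In the divergence case with $j=2$, comparison with the choice $q=1$ gives $5u_2\le(X-(a_I)_1)(q-1)\le2(q+1)$. We already know that $\mathbb Eq\le1$, so $\mathbb Eu_2\le4/5$.

Thus $\mathbb Eu\le\mathbf 1$, and $q$ is admissible by (6).

*The weight $q$ is nearly worst-case.* Taking $a=\delta\mathbf 1$ in (3) gives $\langle\bar a,\mathbf 1-\mathbb Eu\rangle\le K\delta$. For any $(q',u')$ feasible in (6), pointwise optimality of $(q,u)$ gives
$$\mathbb E[(q'-q)X]\le\mathbb E\langle a_I,u'-u\rangle\le\langle\bar a,\mathbf 1-\mathbb Eu\rangle+\delta\sum_j\mathbb E[u_j'+u_j]\le3K\delta.$$
By (2), the gap is at most $(3K+1)\epsilon$. The number of deployments is at most $N$ times the number of evaluations in Lemma A.5, with $n\le5/\delta$. ∎

**Proof of Proposition 3.6.** The proofs above never use that two deployments of the same model give the same answer. They therefore produce weights on the rounds whose gap, computed from the empirical distributions, is at most $\epsilon$.

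Apply the Dvoretzky–Kiefer–Wolfowitz inequality in each round to each point of a $1/m$-net of $\Theta$, which has at most $(3m)^d$ points. With probability at least $1-\beta$, for every round and every $\theta'$, the empirical and true laws of $\ell(Z;\theta')$ are within Wasserstein-1 distance
$$O\Big(\sqrt{(d\log m+\log(T/\beta))/m}\Big)\le\epsilon/\tau.$$
Mixing preserves this bound. Also, $|R(W)-R(W')|\le\tau\,\mathbb E|W-W'|+\omega(\tau)$ under any coupling. Each of the two risks in the gap therefore changes by at most $2\epsilon$. ∎

### A.4 Proofs of the Lower Bounds

We use two constructions. The first makes a piece of information cost about $\epsilon^{-2}$ deployments. The second forces a stable mixture to concentrate near a fixed point.

**Keys.** Fix $\gamma\le1/8$. A model specifies a *cell* $c$ from a finite set and a vector $v$ with $\|v\|_2\le1/8$. Each cell has $N$ ordered *keys*. Each key is a coordinate of $v$, drawn independently and uniformly from its own block of $M$ coordinates.

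The model is *unlocked* if $v_j\le-\gamma$ for every key $j$ of its cell. Otherwise it is *locked*, and deploying it discloses the first key $j$ of the cell with $v_j>-\gamma$. The deployment generates the *key loss*
$$v'\mapsto\tfrac12(v_j'+2\gamma)_+$$
if the model is locked, and the zero function if it is unlocked. The key loss is convex, $\frac12$-Lipschitz and at most $1/4$. A locked model incurs key loss at least $\gamma/2$ on its own deployment.

**Lemma A.6.** *Suppose $M\ge6T/\gamma^2$. With probability at least $5/6$, an algorithm making $T$ deployments deploys unlocked models in at most $T/N$ distinct cells.*

*Proof.* Consider a modified process. Whenever a model satisfies $v_j\le-\gamma$ for all previously disclosed keys of its cell, and an undisclosed key remains, this process declares the model locked and discloses the next key. A cell then requires $N$ deployments before it can be unlocked.

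In the modified process, the next key is uniform on its block given the past. At most $\gamma^{-2}$ coordinates satisfy $v_j\le-\gamma$. The two processes therefore first differ at a given step with probability at most $1/(\gamma^2M)$. A union bound finishes the proof. ∎

**The population.** Let $R$ be spectral. Suppose $\alpha_1<\dots<\alpha_K$ and $\xi,J>0$ are such that the intervals $[\alpha_k-4\xi,\alpha_k+4\xi]$ lie in $(0,1]$ and have disjoint interiors, and
$$\sigma(\alpha_k-\xi)-\sigma(\alpha_k+\xi)\ge J\quad\text{for all }k.$$
Define
$$p_0=\alpha_1-4\xi,\qquad h_0=h(p_0),\qquad s=\frac{h_0}{4K},\qquad w_k^0=h(\alpha_k+3\xi)-h(\alpha_k-3\xi).$$
Models have the form $\theta=(y/(2\sqrt K),v)$, with $y\in[0,1]^K$ and $\|v\|_2\le1/8$. There are three kinds of individuals.

| Type | Loss |
|---|---|
| anchor | $\frac34-\frac{s}{h_0}\langle w^0,y\rangle$, plus a key loss (possibly zero) |
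| probe $k$, for $1\le k\le K$ | $s(K-k+y_k)$ |
| spacer $k$, for $0\le k\le K$ | $s(K-k)$ |

Since $\sum_kw_k^0\le1$, the assumptions of Section 2.2 hold. The loss ranges of the types are ordered, from highest to lowest, as
$$\text{anchor},\ \text{spacer }0,\ \text{probe }1,\ \text{spacer }1,\ \dots,\ \text{probe }K,\ \text{spacer }K.$$

Given any map $F:\Theta\to[-1,1]^K$, define $\mathcal D(\theta)$ by assigning the types consecutive subintervals of $[0,1]$ in this order. The length of an interval is the mass of its type. The anchor receives $[0,p_0]$. Probe $k$ receives $[S_k,S_k+6\xi]$, where
$$S_k=\alpha_k-3\xi+\xi F_k(\theta).$$
The spacers fill the gaps.

For a mixture $\mu$, write $\bar y=\mathbb E_\mu y$ and $\bar F=\mathbb E_\mu F(\theta)$, and define
$$\Delta(\mu)=\mathbb E_\mu\|y-\bar y\|_1+\max_{y'\in[0,1]^K}\langle\bar F,y'-\bar y\rangle.$$
Both terms are nonnegative.

**Lemma A.7.** *Let $\kappa=s\xi J/2$ and fix $v'$ with $\|v'\|_2\le1/8$. Draw $\theta\sim\mu$. Let $L$ and $L'$ be the key loss generated by $\theta$, evaluated at its own $v$ and at $v'$ respectively. Then*
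$$\operatorname{gap}(\mu)\ge\kappa\Delta(\mu)+h_0\,\mathbb EL-\int_0^\infty h\big(p_0\Pr(L'>t)\big)\,dt.$$

*Proof.* The masses are affine in $F$. The pooled population therefore has the intervals above, with $S_k=\alpha_k-3\xi+\xi\bar F_k$. Since the loss ranges are ordered, these are the intervals that the types occupy in the quantile function. This holds both for $\mu$ and for any fixed competitor $(y',v')$.

A type that occupies $[S,S+m]$ and has loss $b+W$, with $b$ constant and $W\ge0$, contributes
$$b\,[h(S+m)-h(S)]+\int_0^\infty\big[h(S+m\Pr(W>t))-h(S)\big]\,dt$$
to the risk. The spacers thus contribute equally to the two risks. The anchor and the probes have constant mass, so the law of $\theta$ given any one of these types is $\mu$.

*Anchor.* Concavity gives $h(p_0p)\ge h_0p$. The anchor's contribution to the difference of the two risks is therefore at least
$$-s\langle w^0,\bar y-y'\rangle+h_0\,\mathbb EL-\int_0^\infty h(p_0\Pr(L'>t))\,dt.$$

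*Probes.* Put $w_k=h(S_k+6\xi)-h(S_k)$ and
$$\Gamma_k(p)=h(S_k+6\xi p)-h(S_k)-pw_k.$$
The contribution of probe $k$ to the difference is
$$sw_k(\bar y_k-y_k')+s\int_0^1\Gamma_k\big(\mu(y_k>t)\big)\,dt.$$
We have $S_k\le\alpha_k-2\xi$ and $S_k+6\xi\ge\alpha_k+2\xi$. Keeping only $u\le\xi$ in the following integral gives
$$\Gamma_k(\tfrac12)=\tfrac12\int_0^{3\xi}\big[\sigma(S_k+u)-\sigma(S_k+6\xi-u)\big]\,du\ge\tfrac12\xi J.$$
The function $\Gamma_k$ is concave and vanishes at $0$ and $1$, so $\Gamma_k(p)\ge\xi J\min(p,1-p)$. It follows that
$$\int_0^1\Gamma_k\big(\mu(y_k>t)\big)\,dt\ge\xi J\,\mathbb E|y_k-\operatorname{median}(y_k)|\ge\tfrac12\xi J\,\mathbb E|y_k-\bar y_k|.$$

Finally, the map $S\mapsto h(S+6\xi)-h(S)$ has slope at most $-J$ on $[\alpha_k-4\xi,\alpha_k-2\xi]$. Hence $w_k^0-w_k$ has the sign of $\bar F_k$ and magnitude at least $\xi J|\bar F_k|$. Choosing $y'_k=1\{\bar F_k>0\}$ gives
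$$\langle w-w^0,\bar y-y'\rangle\ge\xi J\max_{y''\in[0,1]^K}\langle\bar F,y''-\bar y\rangle.$$
Adding the contributions proves the lemma. ∎

**Proof of Theorem 3.5(3).** The upper bound is Theorem 3.3 with $\tau=2$.

For the lower bound, omit $v$ and the keys. Take $\xi=1/(16K)$, $\alpha_k=\frac12+(8k-4)\xi$ and $J=4\xi$. Then $\kappa=3/(2048K^3)$. Given $B$ as in Theorem A.3, put $F(y)=B(y)-y$. One deployment can be simulated with one query to $B$.

Let $\mu$ be $\epsilon$-stable. Lemma A.7 gives $\Delta(\mu)\le\beta K$, where $\beta=2048K^2\epsilon/3$. Thus $\mathbb E\|y-\bar y\|_2^2\le\beta K$, and so
$$\|\bar F-F(\bar y)\|_2\le(\Lambda+1)\sqrt{\beta K}.$$
Taking $y'=B(\bar y)$ in the definition of $\Delta$ gives $\langle\bar F,F(\bar y)\rangle\le\beta K$. Since $\|F(\bar y)\|_2\le\sqrt K$, we obtain
$$\|B(\bar y)-\bar y\|_2^2\le\big(\beta+(\Lambda+1)\sqrt\beta\big)K.$$
Choose $K=\lfloor c/\sqrt\epsilon\rfloor$ with a sufficiently small constant $c$. The right side is then at most $c_0K$, and Theorem A.3 gives $T(\epsilon)\ge2^{\Omega(K)}$.

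The losses are affine and the masses are Lipschitz in $\theta$. Only the masses of the spacers vary, and their losses do not depend on the model. The minimizers of the ordinary risk on $\mathcal D(\theta)$ are therefore the same for every $\theta$. Ordinary retraining is thus stable after one step. ∎

**Proof of the lower bounds in Theorem 3.5(1) and (2).** Fix any finite number $K\ge1$ of points of decrease. For small enough $\xi$, they satisfy the conditions of the construction with some $J>0$. The constants $\kappa$ and $h_0$ do not depend on $\epsilon$.

Since $h$ is continuous at zero, we can fix $\zeta\in(0,1/(4K^2))$ with
$$2\zeta+2(\zeta+h(2\zeta))/h_0\le1/(4K).$$
For small $\epsilon$, set
$$\gamma=\epsilon/\zeta,\qquad n=\lfloor\zeta\kappa/(2\gamma)\rfloor,\qquad N=\lfloor2^{-K}/(256\gamma^2)\rfloor.$$
Then $n=\Theta(\epsilon^{-1})$ and $N=\Theta(\epsilon^{-2})$.

Let $\phi$ be a discrete Brouwer function on $[n]^K$. The cell of a model is $c(y)$, where $c_k(y)=\max(1,\lceil ny_k\rceil)$. Give each cell $N$ keys, and let the anchor carry the key loss. Set $F(\theta)=\phi(c(y))$ if $\theta$ is unlocked, and $F(\theta)=0$ otherwise.

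Let $\mu$ be $\epsilon$-stable, and define
$$C=\{c(y):y\in[0,1]^K,\ \|y-\bar y\|_\infty<1/(2n)\}.$$
This set has at most $2^K$ cells, any two of which are at $\ell_\infty$-distance at most one. We claim that it contains a zero of $\phi$.

*Most of $\mu$ is unlocked and lies in $C$.* Put $\beta=\mu(c(y)\notin C)$ and $\lambda=\mu(\text{locked})$. Let $v'$ equal $-2\gamma$ on all keys of cells in $C$, and zero elsewhere. Then $\|v'\|_2\le1/8$ and $L'\le\gamma1\{c(y)\notin C\}$. Lemma A.7 gives
$$\epsilon\ge\kappa\Delta(\mu)+h_0\gamma\lambda/2-\gamma h(\beta).\tag{7}$$
In particular, $\kappa\Delta(\mu)\le2\gamma$, so $n\Delta(\mu)\le\zeta$. Markov's inequality now gives $\beta\le2\zeta$. Substituting this into (7) gives $\lambda\le2(\zeta+h(2\zeta))/h_0$. Hence $\beta+\lambda\le1/(4K)$.

*The set $C$ contains a zero.* Suppose it does not. On $C$, each coordinate direction occurs in $\phi$ with at most one sign. So some signed direction is the value of $F$ on a set of unlocked models in $C$ of mass at least $3/(4K)$. Say it is $+e_k$; the other sign is symmetric.

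The value $-e_k$ can occur only outside $C$, so
$$\bar F_k\ge3/(4K)-\beta\ge1/(2K).$$
Also, $\phi(c)=e_k$ implies $c_k<n$, and hence $y_k\le1-1/n$. This gives $1-\bar y_k\ge1/(2Kn)$. Therefore
$$\Delta(\mu)\ge\bar F_k(1-\bar y_k)\ge1/(4K^2n),$$
which contradicts $n\Delta(\mu)\le\zeta$.

*The reduction.* Take an algorithm that uses $T$ deployments. To find a zero of $\phi$, draw the keys with $M\ge6T/\gamma^2$ and simulate the algorithm. Query $\phi(c)$ only when cell $c$ is first unlocked, and abort if this would exceed $T/N$ queries. At the end, compute $C$ from the output and query its cells.

By Lemma A.6, this finds a zero with probability at least $2/3-1/6=1/2$, using at most $T/N+2^K$ queries. Theorem A.2 gives $T=\Omega(Nn^{K-1})=\Omega(\epsilon^{-K-1})$ for $K\ge2$. For $K=1$ we obtain $T=\Omega(N\log n)=\Omega(\epsilon^{-2}\log(1/\epsilon))$.

If $\sigma$ has infinitely many points of decrease, the bound holds for every $K$. This proves part (2). ∎

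**Proof of Theorem 3.4(3).** For the first claim, use a single cell and let $\theta=v$. Let every individual's loss be the key loss, with $\gamma=4\epsilon$ and $N=\lfloor1/(256\gamma^2)\rfloor$.

The model equal to $-2\gamma$ on all keys has loss zero. Since $R\ge\mathbb E$, an $\epsilon$-stable mixture puts mass at least $1/2$ on unlocked models. One further deployment, drawn from the algorithm's output, therefore unlocks the cell with probability at least $1/3$. Lemma A.6, applied with $T+1$ deployments, gives $T+1\ge N$.

For the second claim, take $\rho=1/4$ and
$$f(t)=\tfrac12|t-1|\ \text{ for }t\le2,\qquad f(t)=\infty\ \text{ for }t>2.$$
This is a total variation ball with capped likelihood ratio. Every $q$ in the ball satisfies $\mathbb E[q1_S]\le\min(2p,\,p+\frac14,\,1)$ whenever $\Pr(S)=p$. The weight
$$\sigma=1_{(0,1/4)}+1_{(0,3/4)}$$
belongs to the ball and attains this bound for every $p$. The robust risk is therefore the spectral risk of $\sigma$, which has two points of decrease. Theorem 3.5(1) gives $T(\epsilon)=\Omega(\epsilon^{-3})$. ∎
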